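# Optimal Task-Local Scores for Vote-Based Retrieval in Continual Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

A continual learner can retrieve its adapters by an election: every task keeps a frozen score, each test input votes for the best-scoring task, and the batch follows the plurality. The existing guarantee for this scheme assumes that most votes are already correct. When tasks overlap, even exact likelihood scores can elect the wrong task with probability tending to one. We ask whether any score computed from a task's own distribution alone can make the election succeed, whatever the other tasks are. We construct such a score. With $n$ tasks and a resolution $\Delta$ in maximum mean discrepancy, its error decays exponentially in the batch size, with exponent of order $\Delta^4/(n\log^2(1/\Delta))$. The score does not depend on $n$ and tolerates inexact signatures. We also prove that no task-local score has a better exponent, up to a constant, when $n\ge\Delta^{-2}$ and tasks may recur. Lotteries that consult all tasks avoid the logarithm, so it is a cost of scoring tasks in isolation.

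## 1 Introduction

Continual fine-tuning attaches a small adapter to a frozen backbone for each incoming task. Test data carry no task label, so the learner must work out which adapter to use. A shared task identifier can do this, but it needs retraining as the stream grows (Wang et al., 2023).

PROTEUS (Le et al., 2026) avoids retraining by fitting one statistical signature per task and freezing it. Each input of a single-task batch votes for the signature that explains it best, and the plurality selects the adapter. A new task can take votes from old tasks, but it never moves a vote from one old task to another.

**Challenge and Prior Approaches.** The election succeeds on large batches when the true task has the largest vote share. Two routes to this property are known.

**Separation-based** guarantees make single votes accurate. Le et al. bound the error on a batch of size $B$ by $(4p(1-p))^{B/2}$ when the per-input error is at most $p<1/2$. They also report a per-input accuracy of about 43% on ImageNet-A, which is outside this range. In that regime voting can fail outright. Given exact signatures $\mathcal N(0,1)$ and $\mathcal N(0,2)$, an input from the second task votes for the first whenever $x^2<2\log 2$. This has probability about $0.59$, so the batch error tends to one.

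**Lottery-based** rules handle overlapping tasks by drawing each vote with probabilities computed from the entire pool (Chierichetti & Kleinberg, 2011; Witkowski et al., 2021). These probabilities must be recomputed whenever a task arrives.

This leaves a basic question: *can a score that knows only its own task make the election succeed in every pool, and at what cost?*

**Solution Approach.** The obstacle is vote splitting. Similar tasks score well on the same inputs, so a task gains votes merely by lying far from the others. We treat scores as finishing times in a race, and modulate their hazard rates by a random wave whose wavelength grows over time. The growth cancels the advantage of lying far away, and it can be carried out at an amplitude of order $1/\log(1/\Delta)$.

**Technical Contribution.**

1. **A task-local score for arbitrary pools.** Batches of size $O(n\Delta^{-4}\log^2(e/\Delta)\log(n/\epsilon))$ retrieve a task within $\Delta$ of the truth with probability $1-\epsilon$. No assumption is made on the dimension, shape or overlap of the task distributions (Theorem 3.1).
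2. **A matching lower bound.** For $n\ge\Delta^{-2}$, the error exponent of this score is optimal among all randomized task-local scores, including the squared logarithm. For every $n\ge3$ it is optimal up to that factor (Theorem 3.2 and Corollary 3.3).

## 2 Problem Setup and Related Works

### 2.1 Problem Setup

A *pool* is a list $P_1,\dots,P_n$ of distributions on an input space $\mathcal X$. Tasks may recur. Fix a random test function $g:\mathcal X\to[-1,1]$, write $Pg=\mathbb E_{x\sim P}\,g(x)$, and define
$$d(P,Q)^2=\mathbb E_g\,(Pg-Qg)^2 .$$
This is the squared maximum mean discrepancy for the kernel $\mathbb E_g\,g(x)g(x')$ (Gretton et al., 2012).

For example, $g(x)=\cos(\boldsymbol\omega^\top\boldsymbol h(x)+b)$ may be a random Fourier feature of the frozen backbone $\boldsymbol h$ (Rahimi & Recht, 2007). With Gaussian $\boldsymbol\omega$ and uniform $b$, the distance $d$ separates all embedding distributions. A Gaussian-mixture signature with weights $w_t$ then gives
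$$Pg=\sum_t w_t\,e^{-\boldsymbol\omega^\top\boldsymbol\Lambda_t\boldsymbol\omega/2}\cos(\boldsymbol\omega^\top\boldsymbol m_t+b).$$

**Definition 2.1 (Local Rule).** A local rule gives task $i$ the real score $s(P_i,x,\xi,u_i)$ on input $x$. The seed $\xi$ is shared by all tasks, and $u_1,\dots,u_n$ are i.i.d. private seeds. All seeds are drawn independently and afresh for each input. The input votes for the lowest score, with ties broken uniformly.

The score may involve any embedding and any signature determined by $P_i$. It sees neither the other tasks nor the index $i$. Let $\hat k_B$ be the plurality winner on $B$ independent inputs, with ties broken arbitrarily.

**Definition 2.2 (Error Exponent).** The exponent of a rule at resolution $\Delta$ is
$$\mathcal E_n(\Delta)=\inf_{P_1,\dots,P_n,\;k}\ \liminf_{B\to\infty}\ -\frac1B\log\Pr_{x_1,\dots,x_B\sim P_k}\big[d(P_{\hat k_B},P_k)\ge\Delta\big].$$
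Let $\mathcal E_n^*(\Delta)$ be its supremum over local rules, which may be tuned to $n$ and $\Delta$.

When tasks are pairwise at least $\Delta$ apart, the event above is the usual retrieval error $\hat k_B\ne k$.

### 2.2 Related Work

**Retrieval in continual fine-tuning.** S-Prompts (Wang et al., 2022) uses distances to per-task centroids, which is a local rule. The likelihood score of PROTEUS is local when its adapters are trained in isolation. HiDe-Prompt (Wang et al., 2023) refits its identifier using all tasks and is not local. Liu (2026) studies how voting accuracy varies with the number of votes for given vote distributions. Our problem is to design those distributions.

**Voting with knowledge of the pool.** The closest work is Chierichetti & Kleinberg (2011). They show that a plurality can identify any one of finitely many distinct signal distributions. For two signals they prove that $\Theta(n^3\Delta^{-2}\log(1/\epsilon))$ voters are needed and suffice. The event lottery of Witkowski et al. (2021), building on Kilgour & Gerchak (2004), selects $i$ with probability
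$$\frac1n\Big(1+S_i-\frac1{n-1}\sum_{j\ne i}S_j\Big),\tag{1}$$
where $S_i\in[0,1]$ is a proper score. With $S_i=1-(g(x)-P_ig)^2/4$, the true task leads task $i$ by $d(P_k,P_i)^2/(4(n-1))$. This gives exponent $\Omega(\Delta^4/n)$, as in the analysis of Frongillo et al. (2021). All these rules depend on the whole pool. We remove that dependence and determine what its removal costs.

**Contests between individual scores.** Given $x$, a local rule is a random utility model (Block & Marschak, 1960). For two tasks, the randomization of Bell & Cover (1980) gives the true likelihood at least half of the expected votes. With more contestants, similar alternatives split their share (Debreu, 1960), and bold contestants can beat accurate ones (Evans et al., 2014; Aldous, 2019). We know of no earlier result on how far the best possible score can counteract this effect.

## 3 Proposed Method

Section 3.1 constructs the score and Section 3.2 states its guarantee and optimality. Proofs are in Appendices A and B.

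### 3.1 Task-Local Retrieval Algorithm

**Intuition.** A natural first attempt adds Gumbel noise to the log-likelihoods, so that votes are proportional to $P_i(x)^\beta$ for some $0<\beta\le1$. Take $x\in\{\pm1\}$, $g(x)=x$ and $P_t(x)=(1+tx)/2$. Let the pool contain the true task $P_0$, a rival $P_{-\Delta}$, and $n-2\ge1$ copies of $P_{1/2}$. With $Z(x)=\sum_i(1+t_ix)^\beta$, the true task leads its rival by
$$\frac{1-(1-\Delta)^\beta}{2Z(1)}-\frac{(1+\Delta)^\beta-1}{2Z(-1)} .$$
For small $\Delta$, both numerators are $\beta\Delta+O(\beta\Delta^2)$, while $Z(1)-Z(-1)=\Omega(\beta n)$. The lead is therefore at most $(C\beta\Delta^2-c\beta^2\Delta)/n=O(\Delta^3/n)$. By Lemma B.1, the exponent is only $O(\Delta^6/n)$.

The loss arises because the strength $Z(x)$ of the competition depends on the input. Our score makes the *distribution* of that strength independent of the input.

**Design.** Fix $0<\Delta\le1$. Put $T=\log(e/\Delta)$ and $\theta=\theta_0/T$, where $\theta_0\le1/12$ is a universal constant chosen in Appendix A. Define three schedules on $[0,3]$:

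| Stage | $\kappa(v)$ | wavelength $\ell(v)$ | $\mu(v)$ |
|---|---|---|---|
| $0\le v\le1$ | $v$ | $\Delta$ | $0$ |
| $1\le v\le2$ | $1$ | $\Delta^{2-v}$ | $0$ |
| $2\le v\le3$ | $1$ | $v-1$ | $v-2$ |

For $a,y\in[-1,1]$ and a phase $\varphi$, let
$$w(v;a,y,\varphi)=\theta\kappa\ell\cos\Big(\varphi+\frac{a-y}{\ell}\Big)+\frac\mu8\cos\Big(\varphi-\frac y\ell\Big).\tag{2}$$
Extend $w$ by zero for $v<0$ and by its value at $3$ for $v>3$. The first stage starts a short wave, and the second stretches it about the point $y$. The third adds a term common to all tasks, which turns the stretching into a reward for accuracy.

The shared seed consists of $g$ and independent uniform phases $(\varphi_m)_{m\in\mathbb Z}$. Task $i$ computes $a_i=P_ig$, $y=g(x)$ and
$$U_i(s)=s+\sum_{m\in\mathbb Z}4^m\,w(4^{-m}s-1;\,a_i,y,\varphi_m),\qquad s\ge0.\tag{3}$$
Terms with $4^m\ge s$ vanish, and the others decay geometrically. The function $U_i$ is increasing. The score of task $i$ is $U_i^{-1}(u_i)$, where $u_i$ is a private standard exponential variable. Repeating the wave on every time scale removes the need to know $n$.

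**Batch-wise inference.** Each input votes for the lowest score, and the plurality selects the adapter. Existing scores are unchanged when a task arrives.

### 3.2 Retrieval Error Analysis

The guarantee allows the test distribution $Q$ to differ from every stored signature.

**Theorem 3.1 (Retrieval in Arbitrary Pools).** There is a universal $c>0$ such that the following holds for the score above. For every $n$, every pool, and every $Q$ with $\min_k d(Q,P_k)\le c\Delta$, a batch of $B$ independent inputs from $Q$ satisfies
$$\Pr\big[d(Q,P_{\hat k_B})\ge\Delta\big]\le n\exp\Big(-\frac{c\,B\,\Delta^4}{n\log^2(e/\Delta)}\Big).$$

Thus a frozen local score comes within a squared logarithm of the lottery (1). For $n\asymp1/\Delta$ distinct two-signal tasks, the lower bound of Chierichetti & Kleinberg shows that its batch size is optimal up to logarithms even among rules that see the pool.

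**Can a better local score remove the logarithm?**

For long streams it cannot, even if every task is a mixture of the same two Gaussians.

**Theorem 3.2 (Limits of Local Scores).** Fix distributions $Q_+,Q_-$ with $D=d(Q_+,Q_-)>0$. There are $C,\Delta_0>0$, depending only on $D$, such that every local rule satisfies the following for $\Delta\le\Delta_0$.

(a) If $n\ge3$, then $\mathcal E_n(\Delta)\le C\Delta^4/n$.

(b) If $n\ge\Delta^{-2}$, then $\mathcal E_n(\Delta)\le C\Delta^4/(n\log^2(1/\Delta))$.

Both bounds hold when pools are restricted to mixtures of $Q_+$ and $Q_-$.

**Corollary 3.3 (Optimal Exponent).** If $d$ is not identically zero, then for all small $\Delta$ and all $n\ge\Delta^{-2}$,
$$\mathcal E_n^*(\Delta)=\Theta\Big(\frac{\Delta^4}{n\log^2(1/\Delta)}\Big).$$

Locality also has a cost in short streams. For three two-signal tasks, the rule of Chierichetti & Kleinberg has exponent of order $\Delta^2$, whereas part (a) limits every local rule to order $\Delta^4$.

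## 4 Conclusion

Vote-based retrieval needs neither accurate single votes nor a retriever that sees all tasks. A suitably randomized local score elects a correct task in every pool. Its exponent falls short of the event lottery's by a squared logarithm, and in long streams no local score can avoid this loss. Appendix C describes the scope of these results.

## References

- Aldous, D. (2019). A prediction tournament paradox. arXiv:1903.02131.
- Bell, R., & Cover, T. (1980). Competitive optimality of logarithmic investment. *Mathematics of Operations Research* 5.
- Block, H., & Marschak, J. (1960). Random orderings and stochastic theories of responses. In *Contributions to Probability and Statistics*.
- Chierichetti, F., & Kleinberg, J. (2011). Voting with limited information and many alternatives. arXiv:1110.1785.
- Debreu, G. (1960). Review of *Individual Choice Behavior* by R. D. Luce. *American Economic Review* 50.
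- Evans, S., Rivest, R., & Stark, P. (2014). Leading the field: Fortune favors the bold in Thurstonian choice models. arXiv:1409.5924.
- Frongillo, R., Gomez, R., Thilagar, A., & Waggoner, B. (2021). Efficient competitions and online learning with strategic forecasters. arXiv:2102.08358.
- Gretton, A., Borgwardt, K., Rasch, M., Schölkopf, B., & Smola, A. (2012). A kernel two-sample test. *JMLR* 13.
- Kaplan, S. (1963). On the growth of solutions of quasi-linear parabolic equations. *Communications on Pure and Applied Mathematics* 16.
- Kilgour, D. M., & Gerchak, Y. (2004). Elicitation of probabilities using competitive scoring rules. *Decision Analysis* 1.
- Le, H. T.-T., Bui, L. M., Hoang, M., & Hoang, T. N. (2026). Learning representations for parameter-free retrieval in continual fine-tuning of pre-trained models. arXiv:2603.13235.
- Liu, Y. (2026). When can voting help, hurt, or change course? Exact structure of binary test-time aggregation. arXiv:2605.05592.
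- Rahimi, A., & Recht, B. (2007). Random features for large-scale kernel machines. *NeurIPS*.
- Savage, L. (1971). Elicitation of personal probabilities and expectations. *JASA* 66.
- Wang, L., et al. (2023). Hierarchical decomposition of prompt-based continual learning. *NeurIPS*.
- Wang, Y., Huang, Z., & Hong, X. (2022). S-Prompts learning with pre-trained transformers. *NeurIPS*.
- Witkowski, J., Freeman, R., Wortman Vaughan, J., Pennock, D., & Krause, A. (2021). Incentive-compatible forecasting competitions. arXiv:2101.01816.

## A Bounding the Retrieval Error

### A.1 Per-Input Vote Shares

We show that, up to a small error, the vote shares are tangent lines of one strongly convex function. This is Savage's (1971) form of a proper score.

**Lemma A.1.** There are universal constants $0<c_0\le C_0$ such that the following holds with $\theta_0=c_0/(4096C_0)$. Fix $a_1,\dots,a_n\in[-1,1]$, and let $\pi_i(y)$ be the probability, over the phases and private seeds, that task $i$ gets the vote. Then $\pi_i(y)\le3/n$ and
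$$\pi_i(y)=b(y)+V(a_i)+V'(a_i)(y-a_i)+e_i .$$
Here $b$ does not depend on $i$, neither $V$ nor $e_i$ depends on $y$, and
$$\frac{c_0\theta}{256\,n}\le V''\le\frac{C_0\theta}n\ \text{ on }[-1,1],\qquad |e_i|\le\frac{c_0\theta\Delta^2}{4096\,n}.$$

**Proof.** Dots denote derivatives in $v$. Put $\psi=\varphi-y/\ell$ and $f(a)=\cos(\psi+a/\ell)$. Differentiating (2) at fixed $\varphi$ gives
$$\dot w=\theta\dot\kappa\ell f(a)+\theta\kappa\dot\ell\,\big[f(a)+f'(a)(y-a)\big]+\partial_v\big[\tfrac\mu8\cos(\varphi-y/\ell)\big].\tag{4}$$
In each stage the first two terms total at most $3\theta T\le1/4$ in absolute value, and the last is at most $1/4$. Also $|w|\le2\theta+1/8\le1/3$.

For $s=4^m(1+v)$ with $0<v<3$, only the $m$-th term of the sum in (3) varies. Hence $U_i'=1+\dot w\in[1/2,3/2]$ almost everywhere, and $U_i(0)=0$. Given the phases, score $i$ exceeds $s$ with probability $e^{-U_i(s)}$. Therefore
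$$\pi_i(y)=\mathbb E\int_0^\infty U_i'(s)\,e^{-\sum_jU_j(s)}\,ds\le 3/n.\tag{5}$$

**The law of the competition does not depend on $y$.** Fix $s=4^m(1+v)$ and put $r_m=n4^m$. The shifted phase $\psi=\varphi_m-y/\ell(v)$ is uniform for every $y$. The $m$-th terms contribute $\operatorname{Re}(\zeta e^{\mathrm i\psi})$ to $\sum_jU_j(s)$, where
$$\zeta=\zeta_{m,v}=r_m\Big(\frac\mu8+\frac{\theta\kappa\ell}n\sum_je^{\mathrm ia_j/\ell}\Big),\qquad|\zeta|\le r_m/3 .$$
The terms with $m'<m$ have the same form, with $v=3$ and independent uniform phases. Their total $R_m$ has mean zero, satisfies $|R_m|\le r_m/9$, and has a law free of $y$. So $Z_m=\mathbb Ee^{-R_m}$ is free of $y$ and lies in $[1,e^{r_m/9}]$.

**Averaging the active phase.** Let $\Gamma(r)=\mathbb E[\sin^2\psi\;e^{-r\cos\psi}]$. Symmetry in the sign of $\cos\psi$ gives $1/2\le\Gamma(r)\le e^r/2$. Integration by parts gives $\mathbb E[\cos\psi\;e^{-r\cos\psi}]=-r\Gamma(r)$. Rotating $\psi$, we obtain
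$$\mathbb E\big[f(a)e^{-\operatorname{Re}(\zeta e^{\mathrm i\psi})}\big]=-\Gamma(|\zeta|)\operatorname{Re}(\bar\zeta e^{\mathrm ia/\ell})=-\Gamma(|\zeta|)\,r_mH_v(a),$$
where
$$H_v(a)=\frac\mu8\cos\frac a\ell+\frac{\theta\kappa\ell}n\sum_j\cos\frac{a-a_j}\ell .$$
Substitute (4) into (5), use $ds=(r_m/n)\,dv$, and collect the terms common to all tasks in $b(y)$. This gives the claimed form with
$$V(a)=-\frac\theta n\int_1^3q(v)\,\dot\ell\,H_v(a)\,dv,\qquad e_i=-\frac{\theta\Delta}n\int_0^1q(v)H_v(a_i)\,dv,$$
where
$$q(v)=\sum_m r_m^2\,e^{-r_m(1+v)}Z_m\,\Gamma(|\zeta_{m,v}|).$$
The $m$-th summand lies between $\frac12r_m^2e^{-4r_m}$ and $\frac12r_m^2e^{-r_m/2}$. The $r_m$ form a two-sided geometric progression of ratio $4$. Hence $c_0\le q\le C_0$ for universal constants that do not depend on $\theta_0\le1/12$.

**Curvature.** Since $H_v''=-H_v/\ell^2$,
$$V''(a)=\frac\theta n\int_1^3q(v)\,\frac{\dot\ell}{\ell^2}\,H_v(a)\,dv .$$
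The first term of $H_v$ is present only for $v\in[2,3]$, where $\ell\in[1,2]$ and $\cos(a/\ell)\ge1/2$. It contributes between $c_0/128$ and $C_0/16$ to the integral. The second contributes, in absolute value, at most
$$C_0\theta\int_1^3\frac{\dot\ell}{\ell}\,dv=C_0\theta\log(2/\Delta)\le C_0\theta_0=\frac{c_0}{4096}.$$
This proves the bounds on $V''$. Finally, $|H_v|\le\theta\Delta$ for $v\le1$, so $|e_i|\le C_0\theta^2\Delta^2/n$, which gives the bound on $e_i$. ∎

### A.2 Batch-Wise Retrieval Error

**Proof of Theorem 3.1.** Let $d(Q,P_k)\le c\Delta$ and $d(Q,P_i)\ge\Delta$. Given $g$, the difference $\pi_k(y)-\pi_i(y)$ is affine in $y$. Averaging over $x\sim Q$ therefore replaces $y$ by $t=Qg$. By Taylor's theorem,
$$\frac{c_0\theta}{512n}(t-a)^2\le V(t)-V(a)-V'(a)(t-a)\le\frac{C_0\theta}{2n}(t-a)^2 .$$
Now average over $g$. If $c^2\le c_0/(1024C_0)$, the overall vote shares satisfy
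$$\bar\pi_k-\bar\pi_i\ge\frac\theta n\Big(\frac{c_0}{512}d(Q,P_i)^2-\frac{C_0}2d(Q,P_k)^2-\frac{c_0\Delta^2}{2048}\Big)\ge\frac{c_0\theta\Delta^2}{1024\,n}.$$
Votes are independent and both shares are at most $3/n$. By the Chernoff bound, task $i$ gets at least as many votes as task $k$ with probability at most
$$\big(1-(\sqrt{\bar\pi_k}-\sqrt{\bar\pi_i})^2\big)^B\le\exp\big(-Bn(\bar\pi_k-\bar\pi_i)^2/12\big).$$
A union bound over $i$ completes the proof, after decreasing $c$. ∎

## B Lower Bound for Local Scores

### B.1 Overview and Preliminaries

A positive exponent forces a lead in vote share (Lemma B.1). Any difference between the shares of two tasks forces vote splitting of at least quadratic size (Lemma B.2). Together these facts give part (a). For part (b), we concentrate a crowd of tasks in a shrinking window. To offset the splitting, the rule's sensitivity $m$ must satisfy $m'\gtrsim m^2$ in the logarithmic scale of the window. It can stay finite over $\log(1/\Delta)$ scales only if it starts at $O(1/\log(1/\Delta))$.

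Fix a local rule with exponent $\mathcal E>0$ on mixtures of $Q_\pm$, and put
$$\gamma=\min\big\{1/(2n),\sqrt{\mathcal E/(2n)}\big\}.$$
It suffices to prove $n\gamma=O(\Delta^2)$ for (a), and $n\gamma=O(\Delta^2/\log(1/\Delta))$ for (b). For small $\Delta$, either bound implies $\mathcal E=2n\gamma^2$.

**Lemma B.1 (Exponent Forces a Lead).** Consider a pool on which the exponent is at least $\mathcal E$, and whose tasks are pairwise identical or at least $\Delta$ apart. On inputs from $P_k$, the vote shares satisfy $\bar\pi_k-\bar\pi_i\ge\gamma$ whenever $P_i\ne P_k$.

**Proof.** Take the wrong task $i$ of largest share, and suppose $\delta=\bar\pi_k-\bar\pi_i<1/(2n)$. Identical tasks have equal shares, so $\max(\bar\pi_k,\bar\pi_i)\ge1/n$ and hence $\bar\pi_i\ge1/(2n)$.

For $\max(\delta,0)<\lambda<1$, the distribution $\pi'=(1-\lambda)\bar\pi+\lambda\mathbf 1_i$ has its unique maximum at $i$. The lower bound in Sanov's theorem gives
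$$\mathcal E\le\mathrm{KL}(\pi'\|\bar\pi)\le\chi^2(\pi'\|\bar\pi)\le\lambda^2/\bar\pi_i\le2n\lambda^2 .$$
Letting $\lambda\downarrow\max(\delta,0)$ shows that $\delta\ge\sqrt{\mathcal E/(2n)}$. ∎

**Types.** For $t\in I=[-\frac12,\frac12]$, a task of type $t$ is $P_t=\frac{1+t}2Q_++\frac{1-t}2Q_-$. Then $d(P_t,P_{t'})=D|t-t'|/2$. Expectation over $x\sim P_t$ and the shared seed has the form $E_t=E_0+t\dot E$, with $\dot E=(E_1-E_{-1})/2$. For $t\in I$,
$$|\dot EX|\le E_0|X|\le2E_t|X|\le3E_0|X|.\tag{6}$$

**Score distributions.** We use finitely many types. Condition on $(x,\xi)$, so that the scores are independent, and negate them so that the largest wins. Let $\Phi$ be the average of the types' distribution functions. Replace each score $S$ by an independent uniform point of $[\Phi(S-),\Phi(S)]$. This almost surely preserves strict comparisons and breaks ties uniformly. Each type $t$ now has a Lipschitz distribution function $\phi_t$ on $[0,1]$.

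For a signed measure $\alpha$ on types, put $\phi_\alpha=\int\phi_t\,\alpha(dt)$. Fix an integer $N\ge2$ and a probability measure $\nu$. For $\alpha,\beta$ of total mass zero, define
$$F(\alpha,\nu)=(N+1)\int\phi_\nu^N\,d\phi_\alpha,\qquad K(\alpha,\beta)=(N+1)N\int\phi_\nu^{N-1}\phi_\beta\,d\phi_\alpha,$$
$$G(\alpha,\beta)=(N+1)N(N-1)\int\phi_\nu^{N-2}\phi_\alpha\phi_\beta\,d\phi_\nu .$$
These are functions of $(x,\xi)$. The form $K$ is the derivative of $F$ as $\nu$ moves in direction $\beta$, and $G$ is positive semidefinite. Let $\|\alpha\|_\nu$ be the least $M$ with $|\alpha|\le M\nu$.

**Lemma B.2 (Vote Splitting).** We have
$$K(\alpha,\beta)+K(\beta,\alpha)=-G(\alpha,\beta),\qquad F(\alpha,\nu)^2\le2G(\alpha,\alpha),\tag{7}$$
$$|K(\alpha,\beta)|\le\|\alpha\|_\nu\|\beta\|_\nu,\qquad\big|\partial_\lambda^2F(\alpha,\nu+\lambda\beta)|_{\lambda=0}\big|\le2\|\alpha\|_\nu\|\beta\|_\nu^2.\tag{8}$$

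**Proof.** The functions $\phi_\alpha,\phi_\beta$ vanish at $0$ and $1$. Integration by parts gives the identity in (7), and also $F=-(N+1)N\int\phi_\alpha\phi_\nu^{N-1}d\phi_\nu$. Cauchy–Schwarz then yields $F^2\le\frac N{N-1}G(\alpha,\alpha)$.

For (8), use $|d\phi_\alpha|\le\|\alpha\|_\nu\,d\phi_\nu$ and $|\phi_\beta|=|\int(1-\phi_t)\beta(dt)|\le\|\beta\|_\nu(1-\phi_\nu)$. The bounds reduce to
$$(N+1)N\int_0^1s^{N-1}(1-s)\,ds=1,\qquad (N+1)N(N-1)\int_0^1s^{N-2}(1-s)^2\,ds=2 .\quad∎$$

### B.2 Three or More Tasks

**Proof of Theorem 3.2(a).** Use the two types $\pm\eta$, where $\eta=\Delta/D$. Let $N=n-1$, let $\nu_r$ give mass $r$ to $\eta$ and $1-r$ to $-\eta$, and put $\alpha=\partial_r\nu_r$.

Form a pool from one designated task of each type and $n-2$ independent draws from $\nu=\nu_r$. Given $(x,\xi)$, the shares of the two designated tasks differ on average by
$$\int\phi_\nu^{N-1}(\phi_{-\eta}\,d\phi_\eta-\phi_\eta\,d\phi_{-\eta})=\int\phi_\nu^{N-1}(\phi_\nu\,d\phi_\alpha-\phi_\alpha\,d\phi_\nu)=\frac{F(\alpha,\nu)}N .$$
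Lemma B.1 gives $E_\eta F\ge N\gamma$ and $E_{-\eta}F\le-N\gamma$. With $Y(r)=E_0F(\alpha,\nu_r)$, this says $\eta\dot EF\ge|Y|+N\gamma$. By (6) and (7),
$$-Y'=\tfrac12E_0G(\alpha,\alpha)\ge\tfrac14(\dot EF)^2\ge\frac{(|Y|+N\gamma)^2}{4\eta^2}.$$
Divide by $(|Y|+N\gamma)^2$ and integrate over $r\in[0,1]$:
$$\frac1{4\eta^2}\le\int_{\mathbb R}\frac{dY}{(|Y|+N\gamma)^2}=\frac2{N\gamma}.$$
Hence $(n-1)\gamma\le8\eta^2$. ∎

### B.3 Long Streams

**Proof of Theorem 3.2(b).** Let $L=\lfloor D/(2\Delta)\rfloor$ and $\eta=1/L$. Since $D\le2$, we have $n\ge L^2$. We may take $L$ large, and all implied constants below are universal.

Divide $I$ into $L$ equal cells. Their midpoints $t_1<\dots<t_L$ are the types, and their interior boundaries are $b_j=t_j+\eta/2$. Distinct types are at least $\Delta$ apart. A density on $I$ defines a measure on types through its cell masses. We compute $\|\cdot\|_\nu$ from the densities, which can only increase it. Put $N=n-L$.

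**Step 1: constraints from neighboring types.** Let $\nu\ge1/4$ be a probability density on $I$. Form a pool from one designated task of each type and $N$ independent draws from $\nu$. Given $(x,\xi)$, the average share of designated task $j$, multiplied by $N+1$, is
$$p_j=(N+1)\int\phi_\nu^N\prod_{l\ne j}\phi_{t_l}\,d\phi_{t_j}.$$
Put $\delta_j=p_{j+1}-p_j$. Lemma B.1 gives $E_{t_{j+1}}\delta_j\ge(N+1)\gamma$ and $E_{t_j}\delta_j\le-(N+1)\gamma$. Since $N+1\ge n/2$,
$$\dot E\delta_j\ge n\gamma/\eta,\qquad|E_{b_j}\delta_j|\le\tfrac\eta2\,\dot E\delta_j.\tag{9}$$

In any fixed pool, let $\pi_i$ denote the shares given $(x,\xi)$. If task $k$ has type $t$, then $E_0\pi_i\le2E_t\pi_i\le2E_t\pi_k\le3E_0\pi_k$. Averaging over $k$ gives $E_0\pi_i\le3/n$. Thus $|\dot Ep_j|\le3$, and telescoping gives
$$\sum_j\dot E\delta_j\le6.\tag{10}$$
Up to this point the argument parallels Lemma 4.1 of Chierichetti & Kleinberg (2011).

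**Step 2: a differential form of the constraints.** Let $f$ be a $C^1$ function of $a\in I$ that vanishes at both endpoints, with $|f|,|f'|\le M$. Each cell has $\nu$-mass at least $\eta/4$, so
$$1-\prod_{l\ne j}\phi_{t_l}\le\sum_l(1-\phi_{t_l})\le4L(1-\phi_\nu).$$
Integrate the step function with values $p_j$ against $f'$. The result is $-\sum_jf(b_j)\delta_j$. Dropping the products from the $p_j$ turns it into $F(f',\nu)$, and changes it by at most $16ML(N+1)\int_0^1s^N(1-s)\,ds=O(M\eta)$. Hence
$$F(f',\nu)=-\sum_jf(b_j)\delta_j+O(M\eta).\tag{11}$$
For $z\in I$, write $\tilde f(a)=(a-z)f(a)$. Since $E_z+(b_j-z)\dot E=E_{b_j}$, equations (9)–(11) give
$$E_zF(f',\nu)+\dot EF(\tilde f',\nu)=-\sum_jf(b_j)E_{b_j}\delta_j+O(M\eta)=O(M\eta).$$

Now let $\nu\ge1/2$, and let $\beta$ have mass zero and $\|\beta\|_\nu=1$. The last estimate applies to $\nu+\lambda\beta\ge\nu/2$ for $0\le\lambda\le1/2$. By (8), its left side has second derivative $O(M)$ in $\lambda$. Taylor's formula with step $\lambda=\sqrt\eta$ bounds the first derivative at zero. After rescaling, for every bounded $\beta$ of mass zero,
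$$E_zK(f',\beta)+\dot EK(\tilde f',\beta)=O\big(M\|\beta\|_\nu\sqrt\eta\big).\tag{12}$$

**Step 3: a shrinking crowd.** Let $\rho_0(u)$ be proportional to $(1-u^2)_+^4$, with integral $1/2$. Put $\Lambda=\frac1{18}\log L$. For $|z|\le1/4$ and $\tau\in[\Lambda,2\Lambda]$, set
$$W=e^{-\tau},\qquad\rho(a)=\frac1W\rho_0\Big(\frac{a-z}W\Big),\qquad\nu=\tfrac12+\rho .$$
Then $\eta\le W^9$, and $\rho$ is supported inside $I$. Define
$$\alpha=-\rho'=\partial_z\nu,\qquad\beta=-\big((a-z)\rho\big)'=-\partial_\tau\nu,\qquad\chi=-\big((a-z)^2\rho\big)'.$$
Write $u=(a-z)/W$. The inequality $1+r\ge r^{3/4}$ gives $\nu\gtrsim W^{-3/4}(1-u^2)_+^3$. Also $|\beta|\lesssim W^{-1}(1-u^2)_+^3$ and $|\chi|\lesssim(1-u^2)_+^3$. Together with $|\alpha|\lesssim W^{-2}$, these bounds give
$$\|\alpha\|_\nu=O(W^{-2}),\qquad\|\beta\|_\nu=O(W^{-1/4}),\qquad\|\chi\|_\nu=O(W^{3/4}).$$

Apply (12) with $f=-\rho$ in direction $\alpha$, and then with $f=-(a-z)\rho$ in direction $\beta$. In both cases $M=O(W^{-2})$, so the error is $O(W^{-4}\sqrt\eta)=O(W^{1/2})$. By (7) and (8),
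$$E_zG(\alpha,\alpha)=2\dot EK(\beta,\alpha)+O(W^{1/2}),\tag{13}$$
$$E_zG(\beta,\beta)=2\dot EK(\chi,\beta)+O(W^{1/2})=O(W^{1/2}).\tag{14}$$

**Step 4: growth of the sensitivity.** Let $A(z,\tau)=\dot EF(\alpha,\nu)$ and $A_*(z,\tau)=\dot EF(\beta,\nu)$. Both are polynomials in the cell masses, so they are continuously differentiable. Since $\partial_\tau\alpha=-\partial_z\beta$, equations (7) and (13) give
$$\partial_\tau A+\partial_zA_*=\dot E\big[K(\beta,\alpha)-K(\alpha,\beta)\big]=E_zG(\alpha,\alpha)+\dot EG(\alpha,\beta)+O(W^{1/2}).$$
Positive semidefiniteness and (6) give
$$|\dot EG(\alpha,\beta)|\le\tfrac12E_zG(\alpha,\alpha)+2E_zG(\beta,\beta).$$
Equations (6) and (7) give $A^2\le E_0F(\alpha,\nu)^2\le4E_zG(\alpha,\alpha)$. Combining these with (14),
$$\partial_\tau A+\partial_zA_*\ge A^2/8-O(W^{1/2}).\tag{15}$$

By (11), up to errors $O(\eta W^{-2})=O(W^7)$,
$$A=\sum_j\rho(b_j)\dot E\delta_j,\qquad A_*=\sum_j(b_j-z)\rho(b_j)\dot E\delta_j .$$
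The terms of the first sum are nonnegative. Moreover $\eta\sum_j\rho(b_j)\ge1/4$ for large $L$, since $\eta/W\to0$. With $\sigma=n\gamma/(4\eta^2)$, equation (9) therefore gives
$$A\ge\sigma-O(W^7),\qquad|A_*|\le W|A|+O(W^7).\tag{16}$$

**Step 5: blow-up.** We remove the derivative in $z$ by averaging against a test function, in the manner of Kaplan (1963). Let $J(z)=4\cos^2(2\pi z)$ on $[-\frac14,\frac14]$. This probability density vanishes at the endpoints and has $\int J'^2/J<\infty$. By (16),
$$\Big|\int J\,\partial_zA_*\,dz\Big|\le W\int|J'||A|\,dz+O(W^7)\le\frac1{16}\int JA^2\,dz+O(W^2).$$
Put $m(\tau)=\int JA\,dz$. By (15), (16) and Jensen's inequality, throughout $[\Lambda,2\Lambda]$,
$$m'\ge m^2/16-O(e^{-\Lambda/2}),\qquad m\ge\sigma-O(e^{-\Lambda/2}).$$

Suppose $\sigma\ge100/\Lambda$. For large $L$, we then have $m\ge50/\Lambda$ and $m'\ge m^2/32$ on the whole interval. Hence
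$$\frac\Lambda{50}\ge\frac1{m(\Lambda)}\ge\int_\Lambda^{2\Lambda}\frac{m'}{m^2}\,d\tau\ge\frac\Lambda{32},$$
a contradiction. So $n\gamma<400\eta^2/\Lambda=O(\Delta^2/\log(1/\Delta))$, where the last constant depends only on $D$. ∎

## C Limitations and Future Works

**Scope of the lower bound.** The hard pools contain recurring tasks. We have not determined whether the logarithm is necessary for pairwise separated tasks, or for fixed $n$. Theorem 3.1 covers both cases.

**Dependence on other tasks.** The lower bound does not cover adapters that reuse earlier adapters, as the full PROTEUS method does. It also requires that scores ignore task indices. With access to $i$ and $n$, the shared seed could pick two tasks for a duel and reproduce (1).

**Practical use.** The results are theoretical, the constants are not optimized, and we report no experiments. Our score needs a resolution $\Delta$ and signatures in a common feature space. The rates concern the voting protocol only. A retriever that averages features over the batch and picks the nearest signature needs just $O(\Delta^{-2}\log(1/\epsilon))$ inputs.
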